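# HOW MANY PARTICLES ARE NEEDED TO FOLLOW A BROWNIAN PATH? A SHARP EXTINCTION THRESHOLD FOR THE ACQUISITION PARTICLE SYSTEM IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a medium along the path of a mobile sensor can be estimated with particles kept in a ball centered at the sensor. We study the extinction of this algorithm in continuous time. The $N$ particles are Brownian motions, the path is an independent Brownian motion with $\kappa$ times their variance, and a particle reaching the sphere jumps onto another one chosen uniformly. Two particles become extinct in finite time if and only if $\kappa>1$. As $N\to\infty$ there is a sharp threshold $\kappa\sim c_*\log N$ between almost sure survival and almost sure extinction. The constant $c_*$ depends neither on the radius nor on the dimension. We characterize it through a one-dimensional front and prove that $2\le c_*\le 200/9$.

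**Mathematics Subject Classification.** 60K35; 65C35; 60J65; 60F10.

*Keywords and phrases:* acquisition process, Fleming-Viot system, extinction time, random path.

## INTRODUCTION

A mobile sensor observes a random medium only along its own trajectory. To model such measurements, Baehr [1] conditions a Lagrangian process to stay in balls centered on the trajectory, called the Acquisition Path. The conditional law is approximated by $N$ particles, and those which leave the ball are replaced by copies of those which remain. The algorithm stops when none remains. Estimating this extinction time is left open in [1], where a bound of Del Moral [11] is quoted and many particles, wide balls and short time steps are recommended.

We ask whether these precautions suffice when the path is itself a diffusion. Suppose that selection is performed continuously, so that two particles are never lost together. Can $N$ particles then follow a Brownian path forever? We show that the radius of the ball plays no role, and that the number of particles required grows exponentially with the diffusivity of the path, at a well defined rate.

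For a motionless sensor the algorithm is the Fleming-Viot system of Burdzy, Hołyst and March [6]. In a fixed bounded smooth domain it never becomes extinct ([3], [12]), and its error is controlled uniformly in time [8]. Villemonais [17] proves non-extinction for diffusions depending on time and on an environment, with independent noises driving the particles. Kwaśnicki [13] shows that two Brownian particles survive in every fixed bounded domain. Extinction has been obtained with singular drifts by Bieniek, Burdzy and Pal [4], and recently, for $N\ge3$, in domains with infinitely many holes by Lin and Lu [14]. Here the domain is a ball and there is no drift: extinction comes from the noise that the path imposes on all particles at once. The survival probability of a single particle near a Brownian wall is studied in [15] and [16], but we know of no earlier extinction result for the particle system in this setting.

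Section 1 defines the system and states the results. Section 2 introduces a limiting front and its critical constant. Section 3 shows that the leading particle follows this front, and Section 4 returns to the ball and proves the theorems.

## 1. THE ACQUISITION PARTICLE SYSTEM

**Definition 1.1** (Acquisition particle system). *Let $d\ge1$, $N\ge2$ and $\varepsilon,\kappa>0$. Let $Z$ be a Brownian motion in $\mathbb R^d$ with covariance $\kappa tI$, and let $B^1,\dots,B^N$ be standard Brownian motions, all independent. The particles $X^i$ start at arbitrary points of the open ball $B(Z_0,\varepsilon)$ and follow the increments of the $B^i$. When $|X^i_t-Z_t|=\varepsilon$, particle $i$ is killed and jumps onto one of the other $N-1$ particles, chosen uniformly. The extinction time $\tau^N$ is the limit of the successive jump times.*

Given $Z$, the exit times have no atoms, so two particles are never killed together. A particle which jumps becomes a descendant of its target and inherits its ancestral line.

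**Theorem 1.2.** *There is a constant $c_*\in[2,200/9]$ such that the following holds for every dimension, radius and initial configuration.*

*(a) If $c>c_*$, there is $\kappa_0=\kappa_0(c,d)$ such that $\tau^N<\infty$ almost surely whenever $\kappa\ge\max(\kappa_0,c\log N)$.*

*(b) If $c<c_*$, there is $N_0=N_0(c,d)$ such that $\tau^N=\infty$ almost surely whenever $N\ge N_0$ and $\kappa\le c\log N$.*

**Theorem 1.3.** *Let $N=2$. For every dimension, radius and initial configuration, the extinction time is almost surely finite if $\kappa>1$ and almost surely infinite if $\kappa\le1$.*

By scaling we take $\varepsilon=1$. Put $Y^i=X^i-Z$. The *depth* of particle $i$ is $1-|Y^i|$, and the *gap* $g_t$ is the largest depth. The gap is continuous and positive on $[0,\tau^N)$. A configuration is *in a $D$-cap* if all the $Y^i$ are within distance $D$ of one unit vector $\mathbf e$.

Fix $R\ge2$ and start with gap $r$. Let $\sigma$ be the first time at which $g\in\{r/R,Rr\}$. Let $A$ be the number of jumps up to $\sigma$, and $L$ the largest displacement of $Y$ along an ancestral line up to $\sigma$.

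**Lemma 1.4.** *The following holds with constants independent of the initial configuration.*

*(i) With probability at least $p>0$, we have $\sigma>r^2$, and at time $r^2$ all particles descend from one initially deepest particle and lie within $r/3$ of its starting point.*

*(ii) For each $D>0$, the probability of reaching a $D$-cap by time $2$ is bounded below.*

*(iii) Almost surely $\sigma<\tau^N$. If $r\le1/(4R)$, then $\mathbb E[A^2+(L/r)^2+(\sigma/r^2)^2]\le C$.*

*Proof.* (i) Say particle 1 is deepest. Require that $Z$ and $B^1$ move by at most $r/10$ during $[0,r^2]$. For $i\ne1$, require that $B^i$ follows within $r/10$ the outward radial motion of speed $2/r$ until particle $i$ is first killed, which then happens before $r^2$. Require also that it jumps onto particle 1, and that $B^i$ moves by at most $r/10$ during the next $r^2$ units of time. Given $Z$, these requirements are independent for different $i$. By scaling and the strong Markov property, their probability is bounded below. They imply the event in (i).

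(ii) If $r\le D/2$, use (i). Otherwise (i) puts all particles at depth at least $D/3$. They can then follow narrow straight tubes into a $D$-cap in unit time without being killed.

(iii) Cut time into blocks, each ending when the sum of the oscillations of the $B^i-Z$ since its beginning reaches $r/(2R)$. The durations divided by $r^2$ are positive and i.i.d., with a law independent of $r$.

Consider a block beginning with gap at least $r/R$, and the descendants of the particle which is then deepest. Until one of them is killed, their ancestral lines use each label during at most one interval. They therefore move by at most $r/(2R)$, and none is killed in the block. Each jump adds a descendant with probability at least $1/(N-1)$. So the number of jumps in the block is dominated by a sum of $N-1$ geometric variables. Hence jumps cannot accumulate before or at $\sigma$, and (ii) shows that $\sigma$ is finite.

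Let $r\le1/(4R)$. At any time before $\sigma$, the deepest particle has a probability bounded below of following, within $r/(2R)$, an inward segment of length $2Rr$ in time $r^2$. Thus $\sigma/r^2$ and the number of blocks have uniform exponential tails, and $A$ has bounded moments of all orders. Finally, $L\le(A+1)\max_i\operatorname{osc}_{[0,\sigma]}(B^i-Z)$. ∎

## 2. A FRONT PUSHED BY A BROWNIAN WALL

At small scales the sphere looks like a moving wall. We shall count the particles ahead of this wall on a logarithmic scale. Informally, about $N^{1-V(b)}$ particles lie above height $b$, and none lies where $V(b)>1$. This cut-off at one particle is the idea of Brunet and Derrida [5]. Related logarithmic descriptions of branching populations appear in [2] and [9].

### 2.1. Construction of the front

For a continuous nondecreasing $x:[0,\infty)\to\mathbb R$ and for $\Delta>0$, put
$$V_x(b)=\int_0^\infty(b-x(\theta))^+\,d\theta,\qquad m(x)=\sup x,\qquad q_\Delta(z)=\frac{(z^+)^2}{2\Delta}.$$
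We call $x$ a *profile* if it is bounded and $V_x(m(x))\le1$. Then $V_x$ is convex and nondecreasing, vanishes up to $x(0)$, and is infinite beyond $m(x)$. For a constant $\ell$, the function $x\vee\ell$ is again a profile, and
$$V_{x\vee\ell}(b)=V_x(b\vee\ell)-V_x(\ell)\qquad\text{if }\ell\le m(x).\tag{1}$$
The Legendre transform of $V_x$ is $\theta\mapsto\int_0^\theta x$ on $[0,\infty)$. Consequently
$$V_{x+\Delta\theta}(b)=(V_x\,\square\,q_\Delta)(b):=\min_a\,[V_x(a)+q_\Delta(b-a)].$$
Define $F_\Delta x(\theta)=(x(\theta)+\Delta\theta)\wedge m$, where $m$ solves $(V_x\square q_\Delta)(m)=1$. Thus $V_{F_\Delta x}$ equals $V_x\square q_\Delta$ where the latter is at most 1, and is infinite elsewhere.

The maps $F_\Delta$ are monotone and commute with the addition of constants. They form a semigroup, because $q_s\square q_t=q_{s+t}$ and $q_\Delta\ge0$. With $\theta_0=\sqrt{2/\Delta}$ we have $m(x)\le m\le x(\theta_0)+\Delta\theta_0$. Hence
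$$x\le F_\Delta x\le x+\sqrt{2\Delta},\qquad V_{F_\Delta x}\text{ is }\sqrt{2/\Delta}\text{-Lipschitz where it is finite.}\tag{2}$$

**Definition 2.1** (Front). *Let $w$ be continuous and $a\ge w_0$. For a partition $0=t_0<\dots<t_K=t$, put $x_0\equiv a$ and $x_{j+1}=F_{t_{j+1}-t_j}(x_j\vee w_{t_j})$. The front $M_t(a,w)$ is the supremum of $m(x_K)$ over all partitions, with $M_0=a$. Its gap is $G_t(a,w)=M_t(a,w)-w_t$.*

By (2), rational intermediate points suffice.

**Lemma 2.2.** *The front is nondecreasing in $a$ and $w$. It commutes with the addition of a constant to $(a,w)$ and with Brownian scaling. For $\lambda\ge1$, $M_t(\lambda a,\lambda w)\le\lambda M_t(a,w)$. For $s<t$,*
$$M_t\le M_{t-s}(M_s,w_{s+\cdot}),\tag{3}$$
$$M_s\vee\big(w_s+\sqrt{2(t-s)}\big)\le M_t\le\big(M_s\vee\max_{[s,t]}w\big)+\sqrt{2(t-s)}.\tag{4}$$
*In particular $G$ is continuous and nonnegative.*

*Proof.* Monotonicity and the addition of constants pass through each step. Scaling follows by replacing $x(\theta)$ with $rx(r\theta)$. Replacing it with $\lambda x(\theta/\lambda)$ shows that $\lambda M_t(a,w)$ is the front for $(\lambda a,\lambda w)$ with cut-off level $\lambda^2$ instead of 1, and raising that level raises the front.

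By the semigroup property, refining a partition raises $x_K$. So we may insert $s$ and bound the profile at time $s$ by the constant $M_s$, which gives (3). Finally, (4) follows from (2), (3) and the identity $M_t(\ell,\ell)=\ell+\sqrt{2t}$ for a constant wall. ∎

### 2.2. The critical constant

Let $W$ be a standard real Brownian motion. We define
$$\beta_*=\inf\{\beta>0:\ \mathbb P(G(1,\beta W)\text{ hits }0)>0\},\qquad c_*=\beta_*^2.$$
By Lemma 2.2, this probability is nondecreasing in $\beta$, and it is unchanged if the initial gap 1 is replaced by any $a>0$.

**Proposition 2.3.** *We have $2\le c_*\le200/9$. If $\beta>\beta_*$, then $G(1,\beta W)$ hits $0$ almost surely. If $0\le\beta<\beta_*$, then $\inf_{t\ge t_0}G_t(0,\beta W)>0$ almost surely, for every $t_0>0$.*

*Proof.* **Bounds.** Davis [10] proved that $\sup_t\liminf_{s\downarrow0}(W_{t+s}-W_t)/\sqrt s=1$ almost surely. We use this in reversed time, with $w=\beta W$. If $G_t=0$, then (4) gives $w_t-w_{t-s}\ge\sqrt{2s}$ for all $s\le t$. Hence $\beta_*\ge\sqrt2$.

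If $\beta>10\sqrt2/3$, then with positive probability there is a time $t$ such that $w_t-w_{t-s}\ge\frac{10}3\sqrt{2s}$ for all small $s$. By (4), the inequality $M_{t-s}\le w_t-2\sqrt{2s}$ then passes from $s$ to $9s/25$. So a front started at a rational time slightly before $t$, with a small enough rational gap, has zero gap at $t$. By countability and stationarity of increments, $\beta\ge\beta_*$.

**The case $\beta>\beta_*$.** Choose $t_1$ such that $G(1,\beta W)$ hits 0 by time $t_1$ with probability $p_1>0$. By (3) and scaling, after any finite stopping time $s$ the gap hits 0 by time $s+t_1G_s^2$ with conditional probability at least $p_1$. Iteration gives the claim.

**The case $\beta<\beta_*$.** For $\beta=0$ we have $G_t=\sqrt{2t}$. Otherwise choose $\beta'\in(\beta,\beta_*)$, and put $\lambda=\beta'/\beta$, $\mu=(\lambda-1)/\sqrt2$ and $\ell=4\lambda^2/\mu^2$.

*Step 1.* We show that for every $K\ge2$,
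$$I:=\int_0^{(K-1)\ell}\mathbb P\big(G_t(\lambda\sqrt K,\beta'W)\le\lambda\big)\,dt\le\ell.\tag{5}$$
Let $p_k$ be the probability that $G(\lambda,\beta'W)$ reaches $\lambda K^{-k/2}$ by time $\ell$. Then $p_0=1$, and $p_k\downarrow0$ since $\beta'<\beta_*$. Let $H$ be the hitting time of $\lambda K^{-k/2}$ by $G=G(\lambda\sqrt K,\beta'W)$. Scaling gives $\mathbb P(H\le K\ell)=p_{k+1}$. For $t\le(K-1)\ell$, (3) gives
$$\mathbb P(t<H\le t+\ell)\ge p_k\big(\mathbb P(G_t\le\lambda)-p_{k+1}\big).$$
Integrating, $\ell p_{k+1}\ge p_k(I-K\ell p_{k+1})$. If $I>0$, all the $p_k$ are therefore positive, and $I\le\ell+K\ell p_{k+1}$. Letting $k\to\infty$ proves (5).

*Step 2.* We show that there is $\alpha>0$ such that, for $t\ge1$,
$$\mathbb P\big(G_t(0,\beta W)\le1\big)\le Ct^{-\alpha}\,\mathbb P\big(G_t(\mu\sqrt t,\beta'W)\le\lambda\big).\tag{6}$$
The process $u(s)=W_t-W_{t-s}$ is a Brownian motion, and $G_t(a,\beta W)=M_t(a-\beta u(t),-\beta u(t-\cdot))$. Let $\mathcal A$ and $\mathcal A'$ be the sets of paths $u$ defining the left and right events in (6). On $\mathcal A$, (4) gives $\beta u(s)\ge\sqrt{2s}-1$.

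Let $\phi(0)=0$ and $\phi'(s)=\frac\eta2\min(1,s^{-1/2})$, with $0<\eta\le\mu/\beta'$. Then $\phi(s)\le\eta\sqrt s$, so on $\mathcal A$
$$\beta'(u-\phi)(s)\ge\beta u(s)+\mu\sqrt s-(\lambda-1).$$
Monotonicity of the front gives $\mathcal A-\phi\subset\mathcal A'$. Integration by parts gives, on $\mathcal A$,
$$\int_0^t\phi'\,du-\frac12\int_0^t\phi'^2\,ds\ge\Big(\frac{\sqrt2\,\eta}{4\beta}-\frac{\eta^2}8\Big)\log t-C.$$
For small $\eta$ the coefficient is positive, and the Cameron-Martin formula yields (6).

*Step 3.* For $t\in[(K-1)\ell/2,(K-1)\ell]$ we have $\mu\sqrt t\ge\lambda\sqrt K$. Combining (5) and (6) over $K=2^j+1$ shows that $\int_0^\infty\mathbb P(G_t\le1)\,dt<\infty$, where now $G=G(0,\beta W)$. By (4), after a stopping time at which $G\le1/2$, the gap stays below 1 for a fixed positive time with probability at least $1/2$. Therefore
$$\mathbb P\big(\inf_{t\ge T}G_t<1/2\big)\le C\int_T^\infty\mathbb P(G_t\le1)\,dt\xrightarrow[T\to\infty]{}0.$$
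By scaling, the left side equals $\mathbb P(\inf_{t\ge t_0}G_t<\frac12\sqrt{t_0/T})$. ∎

## 3. PARTICLE APPROXIMATION OF THE FRONT

We consider a sequence of systems on the line, indexed by a real parameter $n\to\infty$, with $n^{-1}\log N\to h\in[0,\infty)$. The heights $\xi^i$ satisfy $\max_i\xi^i_0=1$. They follow the increments of $\omega^i/\sqrt n$, where the $\omega^i$ are independent Brownian motions of a common filtration. At finitely many stopping times, one particle is killed and jumps onto a uniformly chosen other particle.

There is no jump after a stopping time $\sigma_n\le T$. There is also a continuous wall $w^n$, with $w^n_0=0$, converging in law to $w$. The numbers $T$ and $R$ are fixed. We assume the following, with errors tending to 0 in probability uniformly in labels and times.

- **(H1)** For $t\le\sigma_n$, all heights are at least $w^n_t-o(1)$. A particle killed at time $t$ has height at most $w^n_t+o(1)$.
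- **(H2)** For $s\le t$, $\ \xi^i_t-\xi^i_s\ge(\omega^i_t-\omega^i_s)/\sqrt n-o(1)$.
- **(H3)** For $t\le\sigma_n$, $\ 1/R-o(1)\le\max_i\xi^i_t-w^n_t\le R+o(1)$.

### 3.1. Counting the particles

Put $\Lambda=N/(N-1)$, and let $A_{s,t}$ count the jumps in $(s,t]$. The next lemma is a form of the martingale argument of Villemonais [17].

**Lemma 3.1.** *From a stopping time $s$ on, let each particle carry a weight $f^i\in[0,1]$ which is copied at jumps and is a martingale driven by $\omega^i$ between jumps. Put $\Sigma=\sum_if^i$. Then $\Lambda^{-A_{s,t}}\Sigma_t$ is a supermartingale. If killed particles always have weight zero, it is a martingale, and its variance given the past at time $s$ is at most $2\Sigma_s$.*

*Proof.* When particle $i$ is killed, the new value of $\Sigma$ has mean $\Lambda(\Sigma-f^i)$. This proves the first two assertions. The sum $\Pi=\sum_{i\ne j}f^if^j$ is a martingale between jumps. When a particle of weight zero is killed, $\Pi$ increases on average by $2\Sigma^2/(N-1)$. Since $\Sigma^2\le\Pi+\Sigma$ and $1+\frac2{N-1}\le\Lambda^2$, the process $\Lambda^{-2A_{s,t}}(\Pi+2\Sigma)$ is a supermartingale. So the second moment is at most $\Sigma_s^2+2\Sigma_s$. ∎

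Define
$$U^n_t(b)=\frac1n\log\#\{i:\xi^i_t\ge b\},\qquad J^n_{s,t}=\frac1nA_{s,t}\log\Lambda.$$
Along a subsequence, these variables for rational $s,t,b$ converge in law in the extended real line, jointly with $(w^n,\sigma_n,\max_i\xi^i_{\sigma_n})$. Denote the limits by $U_t(b)$, $J_{s,t}$ and $(w,\sigma,m^*)$, and replace $U_t$ by its left-continuous version on $\mathbb R$. It is nonincreasing, with values in $\{-\infty\}\cup[0,h]$.

The limit of the largest height is $m_t=\sup\{b:U_t(b)\ge0\}$. We have $m_0=1$, and $m_t-w_t\in[1/R,R]$ for $t<\sigma$. In the rest of this section, the times indexing $U$, $J$ and $m$ are rational.

**Lemma 3.2.** *Almost surely, for all $s<t$, with $q=q_{t-s}$ and $J=J_{s,t}$,*
$$U_t(b)\le J+\max_{a\le b}\,[U_s(a)-q(b-a)].\tag{7}$$
*Whenever $a\le b$ and $U_s(a)\ge q(b-a)$,*
$$U_t(b)\ge U_s(a)-q(b-a)+J\,\mathbb 1_{\{a>\max_{[s,t]}w\}}.\tag{8}$$

*Proof.* For (7), take as weight the probability that a Brownian continuation of the particle ends above $b$. Lemma 3.1 and Markov's inequality give, for $\delta>0$ and with probability tending to 1,
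$$e^{n(U^n_t(b)-J^n_{s,t})}\le e^{n\delta}\sum_ie^{-nq(b-\xi^i_s)}.$$
Sort the particles into finitely many short bins and two tails, let $n\to\infty$, and refine the bins. This gives (7), whose right side is continuous in $b$.

For (8), fix rationals $a\le b$ and $\delta>0$. Let $E$ be the event that no particle above $a-\delta$ is killed during $(s,t]$. We show that, with probability tending to 1, $U^n_s(a)\ge q(b-a)$ implies
$$U^n_t(b-2\delta)\ge U^n_s(a)-q(b-a)-\delta+J^n_{s,t}\mathbb 1_E.\tag{9}$$
Without the last term, this follows from (H2) and the binomial law of the number of labels above $a$ for which $(\omega^i_t-\omega^i_s)/\sqrt n>b-a-\delta$.

To obtain the last term, suppress the first jump which would violate $E$, and all later jumps. This changes nothing on $E$. Take as weight the conditional probability that the ancestral line, continued as a Brownian motion, stays above $a-\delta$ on $[s,t]$ and ends above $b-2\delta$. Killed particles have weight zero. Schilder's lower bound gives
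$$\Sigma_s\ge\exp\big(n[U^n_s(a)-q(b-a-2\delta)-o(1)]\big).$$
If $b>a$, or if $U^n_s(a)\ge\delta/2$, this lower bound tends to infinity. By Lemma 3.1 and Chebyshev's inequality, $\Lambda^{-A_{s,t}}\Sigma_t\ge\Sigma_s/2$ with conditional probability at least $1-8/\Sigma_s$. This gives (9).

There remains the case $a=b$ with $0\le U^n_s(a)<\delta/2$. Follow the descendants of one particle above $a$. Put $\delta'=\min(\delta/4,q(\delta/2)/2)$, and let $v$ be the first time at which $J^n_{s,v}\ge\delta'$, truncated at $t$. Apply the supermartingale of Lemma 3.1, with the probability of falling below $a-\delta/2$ as the weight of each descendant. It shows that a descendant falls below this level by time $v$ with probability at most $4e^{-n\delta'}$.

While there are $k$ descendants and none has been killed, each jump adds one with probability $k/(N-1)$. The mean number of such jumps made while $k<n$ is thus at most $(N-1)(1+\log n)$. On the other hand, $v<t$ requires at least $(N-1)n\delta'$ jumps. So, with probability tending to 1, either $v=t$ and (9) is immediate, or at least $n$ particles are above $a-\delta/2$ at time $v$. In the second case, the Chebyshev argument started at $v$ gives (9).

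To deduce (8), approximate $a$ from below by rationals, and $b$ so that $b-a$ decreases strictly unless it is zero. Use (H1), then let $\delta\to0$ and use left continuity. ∎

Suppose $m_s>\max_{[s,t]}w$. Then (8) with $a=b=m_s$, followed by (7), gives
$$J_{s,t}\le h,\qquad m_t\le m_s+2\sqrt{h(t-s)}.\tag{10}$$
Apply (H2) to the highest particle at time $s$, and to the highest one at time $\sigma_n$. This gives $m_s\le m^*\le m_t$ if $t>\sigma$ and either $s<\sigma$ or $s=0$. Together with (10), it shows that
$$m^*\ge1,\qquad m^*=\lim_{s\uparrow\sigma}m_s\ \text{ if }\sigma>0,\qquad m^*=1\ \text{ if }\sigma=0.\tag{11}$$

### 3.2. The particles do not outrun the front

**Proposition 3.3.** *If $h\le1$, then almost surely $m_t\le M_t(1,w)$ for all $t<\sigma$.*

*Proof.* The idea is that an ancestral line going beyond the front would leave more than $N$ relatives behind it.

Fix $\eta\in(0,1/R)$. Choose $\Delta=t/K$ so small that $t+\Delta<\sigma$, and that $2\sqrt\Delta$ plus the oscillation of $w$ on any subinterval of $[0,\sigma]$ of length $2\Delta$ is less than $\eta$. Write $t_j=j\Delta$, $q=q_\Delta$, $U_j=U_{t_j}$ and $J_j=J_{t_j,t_{j+1}}$. By (10), $J_j\le1$. Put
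$$x_0\equiv1+\eta,\qquad y_j=x_j\vee(w_{t_j}+\eta),\qquad x_{j+1}=F_\Delta y_j,\qquad V_{j+1}=V_{y_j}\square q.$$
Then $m(x_K)\le M_t(1,w)+\eta$. It suffices to exclude the existence of a first index $k\le K$ with $m_{t_k}>m(x_k)$.

Suppose there is one, and put $\gamma_k=m_{t_k}$. Using (7) backwards, choose $\gamma_0\le\dots\le\gamma_k$ such that the numbers $u_j=U_j(\gamma_j)$ are nonnegative and
$$J_j+u_j\ge u_{j+1}+q(\gamma_{j+1}-\gamma_j).\tag{12}$$
Then $\gamma_{j+1}-\gamma_j\le2\sqrt\Delta$ and $\gamma_j\le m(x_j)$ for $j<k$. We prove by induction that, for $1\le j\le k$,
$$U_{j+1}(b)\ge J_j+u_j+V_j(\gamma_j)-V_j(b)\qquad\text{whenever }x_j(0)\le b\le\gamma_j.\tag{13}$$

Let $0\le j<k$ and $x_{j+1}(0)=y_j(0)\le b\le\gamma_{j+1}$. Choose $a\in[y_j(0),b]$ with $V_{j+1}(b)=V_{y_j}(a)+q(b-a)$. The point $a'=a\wedge\gamma_j$ is at least $w_{t_j}+\eta-2\sqrt\Delta$, so it lies above the wall throughout $[t_j,t_{j+2}]$. By (8) on $[t_{j+1},t_{j+2}]$, it suffices to show that
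$$U_{j+1}(a')-q(b-a')\ge u_{j+1}+V_{j+1}(\gamma_{j+1})-V_{j+1}(b),\tag{14}$$
since the right side is nonnegative.

If $a\le\gamma_j$, then $j\ge1$, because $\gamma_0\le1<y_0(0)$. By (1), $V_j-V_{y_j}$ is constant on $[a,\gamma_j]$. So (13) and (12) give
$$U_{j+1}(a)\ge u_{j+1}+q(\gamma_{j+1}-\gamma_j)+V_{y_j}(\gamma_j)-V_{y_j}(a)\ge u_{j+1}+V_{j+1}(\gamma_{j+1})-V_{y_j}(a),$$
which is (14).

If $a>\gamma_j$, then (8) gives $U_{j+1}(\gamma_j)\ge J_j+u_j$. By convexity of $q$,
$$q(\gamma_{j+1}-\gamma_j)-q(b-\gamma_j)\ge q(\gamma_{j+1}-a)-q(b-a)\ge V_{j+1}(\gamma_{j+1})-V_{j+1}(b).$$
With (12), this again gives (14), and the induction is complete.

Taking $j=k$ and $b=x_k(0)$ in (13) yields $h\ge V_k(\gamma_k)>1$, a contradiction. ∎

### 3.3. The particles keep up with the front

Put $\bar w_t=\max_{[0,t]}w$. The closed set of *record times* $\{t:w_t=\bar w_t\}$ has zero Lebesgue measure for almost every Brownian path.

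**Proposition 3.4.** *If $h>1$ and $w=\beta W$ with $\beta\ge0$, then almost surely $m_t\ge M_t(0,w)$ for all $t<\sigma$.*

*Proof.* By (H1), $U_s(w_s)=h$ for $s<\sigma$. If $\beta=0$, then (8) gives $m_t\ge\sqrt{2t}=M_t$. Assume $\beta>0$. By (8) and left continuity,
$$U_t(b)=h\qquad\text{for }b\le\bar w_t,\ t<\sigma.\tag{15}$$
Say that a profile $x$ *fits at time $s$ with error $\zeta$* if $f=U_s+V_x$ satisfies $f(b)\le f(b')+\zeta$ for all $b\le b'\le m(x)$. Letting $b\to-\infty$ gives $U_s\ge h-\zeta-V_x$ up to $m(x)$. We only use errors $\zeta<h-1$, so this implies $m_s\ge m(x)$.

Suppose that $x$ fits at $s$ with error $\zeta$. Let $t=s+\Delta<\sigma$ and $q=q_\Delta$. Three operations are available.

*Wall.* The profile $x\vee w_s$ fits at $s$ with error $\zeta$. This follows from (15), together with (1) when $w_s\le m(x)$.

*Hold.* If $V_x$ is $\Theta$-Lipschitz where finite, then $x$ fits at $t$ with error $\zeta+\Theta^2\Delta/2$. Indeed, let $b\le b'\le m(x)$. If $b'\le\bar w_t$, use (15). Otherwise (8) gives $U_t(b')\ge J_{s,t}+U_s(b')$. With a maximizer $a\le b$ in (7),
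$$U_t(b)+V_x(b)\le J_{s,t}+f(a)+\Theta(b-a)-q(b-a)\le U_t(b')+V_x(b')+\zeta+\Theta^2\Delta/2.$$

*Flow.* If $[s,t]$ contains no record time, then $F_\Delta x$ fits at $t$ with error $\zeta$. Indeed, (8) with $a=b=\bar w_s$ gives $J_{s,t}=0$. For $b\le m(F_\Delta x)$, the maximum in (7) is at least $h-\zeta-1>0$, so (8) shows that (7) is an equality.

Put $\tilde f=U_t+V_x\square q$, and let $b\le b'\le m(F_\Delta x)$. Let $a$ be a maximizer for $U_t(b)$ and $a'$ a minimizer for $(V_x\square q)(b')$. If $a\le a'$, then
$$\tilde f(b)\le f(a)\le f(a')+\zeta\le\tilde f(b')+\zeta.$$
If $a>a'$, the function $\psi(z)=U_s(a)+V_x(a')+q(z-a')-q(z-a)$ is nondecreasing, and $\tilde f(b)\le\psi(b)\le\psi(b')\le\tilde f(b')$.

Now fix $t<\sigma$ and a rational partition of $[0,t]$. The profile $0$ fits at time 0 without error. In each interval $[s,s+\Delta]$ of the partition, apply the wall operation and hold for a very short time. Then flow during a record-free interval of some length $\ell>0$. Cover the remaining record times by finitely many intervals with rational endpoints and total length $\delta$. Hold on these intervals and flow on the others.

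The function $V_x$ is Lipschitz at the start, so the first hold costs an arbitrarily small error. By (2) and the semigroup property, the other holds cost at most $\delta/\ell$, and $\delta$ can be chosen arbitrarily small. We thus pass from $x$ to $F_{\Delta'}(x\vee w_s)$, with $\Delta'$ arbitrarily close to $\Delta$ and an arbitrarily small added error. By (2), the final profile is arbitrarily close to the profile $x_K$ of Definition 2.1. Hence $m_t\ge m(x_K)$. ∎

## 4. APPLICATION TO THE MOVING BALL

### 4.1. One change of scale

We return to the notation of Lemma 1.4. Call $(N,\kappa)$ *contracting* if there are $R\ge2$ and $D>0$ such that $\mathbb P(g_\sigma=r/R)\ge2/3$ from every configuration in a $D$-cap. Call it *expanding* if the same holds with $Rr$ in place of $r/R$.

**Proposition 4.1.** *If $c>c_*$, $\kappa\ge c\log N$ and $\kappa$ is large enough, then $(N,\kappa)$ is contracting. If $c<c_*$, $\kappa\le c\log N$ and $N$ is large enough, then $(N,\kappa)$ is expanding.*

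*Proof.* Suppose that one assertion fails along a sequence. In the first case put $n=\kappa/c$. In the second, fix $h>1$ with $hc<c_*$ and put $n=h^{-1}\log N$. Along a subsequence, $n^{-1}\log N\to h$ and $\kappa/n\to\beta^2$. In the first case $h\le1$ and $\beta>\beta_*$, and in the second $h>1$ and $\beta<\beta_*$.

By Proposition 2.3 and the bound $G_t\ge\sqrt{2t}-\beta W_t$, we can choose $t_0$, $R\ge2$ and $T$ so that the following event has probability at least $3/4$.

- First case: $G(1,\beta W)$ hits 0 before time $T$ and before reaching $R$.
- Second case: $\beta W<1/2$ on $[0,t_0]$, while $G(0,\beta W)$ stays above $1/R$ from $t_0$ on and exceeds $R$ before $T$.

For each term of the sequence and every $D>0$, some configuration in a $D$-cap violates the required estimate with this $R$. Let $\mathbf e$ be the center of the cap and $r\le D$ the gap. Put $\nu^i=Y^i/|Y^i|$ and
$$z^i_t=\frac{1-|Y^i_{r^2t/n}|}{r},\qquad w^n_t=-\frac{\mathbf e\cdot(Z_{r^2t/n}-Z_0)}{r},\qquad\omega^i_t=-\frac{\sqrt n}{r}\int_0^{r^2t/n}\nu^i\cdot dB^i,$$
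with $\nu^i=\mathbf e$ wherever it is undefined. The $\omega^i$ are independent Brownian motions, and $w^n$ converges in law to $\beta W$. Let $\sigma_n=T\wedge(n\sigma/r^2)$. By Itô's formula, between jumps and away from the center of the ball, $z^i+w^n$ has the increments of $\omega^i/\sqrt n+\rho^i$, where
$$\rho^i_t=\frac1r\int_0^{r^2t/n}\Big((\nu^i-\mathbf e)\cdot dZ-\frac{(d-1)(1+\kappa)}{2|Y^i|}\,ds\Big).$$
Keep $(N,\kappa)$ fixed and let $D\to0$. By Lemma 1.4(iii), $A$ is tight, and with probability tending to 1 all particles stay within $\sqrt D$ of $\mathbf e$ up to $\sigma$. Hence
$$\Xi:=2(A+1)\max_i\sup_{t\le\sigma_n}|\rho^i_t|$$
tends to 0 in probability, uniformly over the configurations. For each term of the sequence, choose $D$ so that $\mathbb P(\Xi>1/n)\le1/n$ and the probability of leaving the $\sqrt D$-cap is at most $1/n$.

Let $\xi^i$ start at $z^i_0$, follow $\omega^i/\sqrt n$, and jump at the same times and onto the same labels as $X^i$, up to $\sigma_n$. Outside the exceptional events, $|\xi^i-z^i-w^n|\le\Xi$ up to $\sigma_n$. The $z^i$ are nonnegative, and they jump only upwards from 0. So (H1), (H2) and (H3) hold.

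Consider the limit of Section 3 on the event chosen above. In the first case, Proposition 3.3 and (11) give $1/R\le G_t$ on $[0,\sigma]$. Hence $\sigma<T$ and $m^*-w_\sigma\le G_\sigma<R$. In the second case, Proposition 3.4 gives $G_t\le R$ on $[0,\sigma]$, so again $\sigma<T$. By (11), $m^*-w_\sigma\ge\max(1-w_\sigma,G_\sigma)>1/R$.

When $\sigma_n<T$, the rescaled gap at $\sigma_n$ is $R$ or $1/R$. The required exit therefore has probability greater than $2/3$ for large $n$, a contradiction. ∎

### 4.2. Proof of Theorem 1.2

Iterate $\sigma$ to obtain times $0=\sigma_0<\sigma_1<\dots<\tau^N$. Let $r_k$ be the gap at $\sigma_k$, $L_k$ the largest ancestral displacement during $[\sigma_k,\sigma_{k+1}]$, and $\mathcal F_k$ the past at $\sigma_k$.

**A contracting system becomes extinct.** We may assume $D\le1/(4R)$. Start in a $D'$-cap, with $D'\le D/2$. Let $k^*$ be the first $k$ for which the configuration at $\sigma_k$ is not in the $D$-cap with the same center. Define $\alpha\in(0,1)$ by $R^\alpha=3/2$. On $\{k<k^*\}$,
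$$\mathbb E[r_{k+1}^\alpha\mid\mathcal F_k]\le\Big(\frac23\cdot\frac23+\frac13\cdot\frac32\Big)r_k^\alpha=\frac{17}{18}\,r_k^\alpha.$$
By Lemma 1.4(iii),
$$\mathbb E\sum_{k<k^*}\big(r_k^\alpha+L_k^\alpha+(\sigma_{k+1}-\sigma_k)^\alpha\big)\le CD'^\alpha.$$
For small $D'$, with probability at least $1/2$, the displacements before $k^*$ sum to at most $D/2$ and the durations to at most 1. Then $k^*=\infty$ and $r_k\to0$, so $\tau^N\le1$. With Lemma 1.4(ii), $\mathbb P(\tau^N\le3)$ is bounded below over all configurations. By the Markov property, $\tau^N$ is finite and has an exponential tail.

**An expanding system survives.** We first show that extinction would confine the particles to a cap. Let $E_k$ be the event of Lemma 1.4(i) for step $k$. Then $\sum_kr_k^2\mathbb 1_{E_k}\le\tau^N$ and $\mathbb P(E_k\mid\mathcal F_k)\ge p$. By the conditional Borel-Cantelli lemma for bounded variables, $\sum_kr_k^2<\infty$ on $\{\tau^N<\infty\}$.

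The diameter $\delta_k$ of the configuration at $\sigma_k$ satisfies $\delta_{k+1}\le\delta_k\mathbb 1_{E_k^c}+2L_k$. Lemma 1.4(iii), or the bound $L_k\le2$ when $r_k>1/(4R)$, gives
$$\mathbb E[\delta_{k+1}^2\mid\mathcal F_k]\le(1-p/2)\delta_k^2+Cr_k^2.$$
Thus $\delta_k^2+\sum_{j<k}(\frac p2\delta_j^2-Cr_j^2)$ is a supermartingale. It is bounded below when stopped as $\sum_jr_j^2$ crosses a fixed level. Hence $\sum_k\delta_k^2<\infty$ on $\{\tau^N<\infty\}$.

On that event the configuration at $\sigma_k$ is therefore in a $D$-cap for all large $k$. The increments of $\log_Rr_k$ are $\pm1$ and eventually have conditional mean at least $1/3$. The law of large numbers for bounded martingale differences gives $r_k\to\infty$, which is impossible.

Together with Propositions 2.3 and 4.1, this proves the theorem. ∎

### 4.3. Proof of Theorem 1.3

As in [4], we study the two particles at their jump times, when they coincide. By rotation invariance, their common depths $r_k$ form a Markov chain. Start both at $(1-r)\mathbf e$. Let $T_1$ be the first jump time and $\chi=\log(r_1/r)$. By Lemma 1.4(i) with $R=2$, each doubling or halving of the gap contains a jump with probability at least $p$. So $\chi$ has exponential tails, uniformly in $r$.

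Consider the free motions and their flat depths $\tilde z^i=r-\mathbf e\cdot(Y^i-Y^i_0)$. These are Brownian motions with correlation $\varrho=\kappa/(1+\kappa)$. Let $\tilde T\ge T_1$ be the first time one of them vanishes, $\tilde r_1$ the value of the other one, and $\tilde\chi=\log(\tilde r_1/r)$. The law of $\tilde\chi$ does not depend on $r$.

A linear map turns $\tilde z$ into a planar Brownian motion in a wedge, with squared modulus proportional to
$$Q=(\tilde z^1)^2+(\tilde z^2)^2-2\varrho\,\tilde z^1\tilde z^2.$$
We take its complex logarithm, as is done for $\kappa=0$ in [7]. The argument is a bounded martingale up to $\tilde T$, and $\frac12\log Q$ has the same quadratic variation. Since $Q_0=2r^2/(1+\kappa)$ and $Q_{\tilde T}=\tilde r_1^2$, the variable $\tilde\chi$ has finite positive variance and mean $\frac12\log\frac2{1+\kappa}$.

Let $T'$ be the hitting time of $r^{1.7}$ by $\min_i\tilde z^i$. For small $r$, Brownian hitting estimates and the tails of $\chi$ give the following, outside an event of probability $O(r^a)$ for some $a>0$.

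- We have $\tilde T\le r^{1.9}$, and the displacements up to $\tilde T$ are at most $r^{0.9}$. So true and flat depths differ by at most $r^{1.7}$, and $T'\le T_1$.
- We have $\tilde T-T'\le r^3$, and the oscillations on $[T',\tilde T]$ are at most $r^{1.4}$.
- We have $r_1\ge r^{1.2}$.

These imply $|\chi-\tilde\chi|\le Cr^{0.2}$. By the Cauchy-Schwarz inequality, after decreasing $a$,
$$\mathbb E\chi=\frac12\log\frac2{1+\kappa}+O(r^a),\qquad\liminf_{r\to0}\mathbb E\chi^2>0.\tag{16}$$

Let $\kappa>1$. By (16) and the exponential tails, there are $\alpha,\vartheta\in(0,1)$ and $r_*>0$ such that $\mathbb Er_1^\alpha\le\vartheta r^\alpha$ for $r\le r_*$. Also $\mathbb ET_1^{\alpha/2}\le\mathbb E\tilde T^{\alpha/2}=Cr^\alpha$. So, from a small enough depth, with probability at least $1/2$ the chain stays below $r_*$ and all its jumps occur before time 1. By Lemma 1.4(ii) and (i), a jump at such a depth occurs by time 3 with probability bounded below. Extinction by time 4 thus has probability bounded below from every configuration, and extinction is almost sure.

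Let $\kappa\le1$. Put $S=1+\log(1/r)$ and $f(r)=\log S\ge0$. By (16), for small $r$,
$$\mathbb Ef(r_1)-f(r)\le-\frac{\mathbb E\chi}{S}-\frac{\mathbb E\chi^2}{2S^2}+\frac{\mathbb E|\chi|^3}{3S^3}\le0.$$
So $f(r_k)$ is a nonnegative supermartingale while $r_k$ is small, and almost surely $r_k$ does not tend to 0. But $\mathbb P(T_1\ge r^2)$ is bounded below, so extinction would imply $\sum_kr_k^2<\infty$, as in Section 4.2. Hence there is no extinction. ∎

## 5. OUTCOMES AND OPEN QUESTIONS

For large $\kappa$, following a Brownian path forever takes $\exp((1+o(1))\kappa/c_*)$ Brownian particles under continuous uniform selection. Enlarging the ball and the initial configuration by a factor $\lambda$ multiplies the extinction time, in law, by $\lambda^2$. It postpones extinction and cannot prevent it.

Both theorems remain true if the particles and the path have bounded adapted drifts, such as bounded Lagrangian velocities with mean-field interaction. Indeed, Girsanov's theorem removes the drifts on bounded time intervals. Equivalence of measures preserves non-extinction. The densities have bounded conditional second moments, so the Cauchy-Schwarz inequality preserves the uniform lower bound on the probability of extinction within time 4. Unbounded Langevin velocities and the discrete time algorithm of [1] are not treated here.

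We have not determined the value of $c_*$. We also do not know whether, for each fixed $N\ge3$, a single critical value of $\kappa$ separates survival from extinction, as it does for two particles.
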